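# One Hash Function Is Optimal for the Learned Count-Min Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned count-min sketch counts predicted heavy hitters explicitly and hashes the remaining keys. Du, Wang and Mitzenmacher showed that one row beats several when the input is Zipfian and a constant fraction of all keys has been removed. We drop both hypotheses. Given a perfect predictor and a suitable number of explicit counters, one row minimizes the expected weighted error for *every* frequency vector. Beyond a constant sketch size, it is exactly optimal among *all* distributions for hashing keys to sets of cells. This holds when an explicit counter costs less than $2/\Lambda$ cells and fails for larger costs, where $\Lambda\approx0.61$ is an explicit constant. When the screened set is fixed, we find the sharp load thresholds above which one row is always optimal. For imperfect predictors on Zipfian input, we determine the optimal error up to a factor $1+o(1)$.

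## 1. Introduction

Algorithms with predictions are usually assembled from classical parts, and a predictor can change how those parts should be configured. We study this effect in the learned count-min sketch of (Hsu et al., 2019).

Theorem 3.3 of (Du et al., 2021) considers a Zipfian stream on $n$ keys whose largest $cn$ frequencies have been removed. It gives a constant $c'>0$ such that, with at most $c'n$ cells, one row has smaller expected error than any $k\ge2$ rows. The theorem thus needs linearly many explicit counters, and it covers one family of inputs. It also compares only rectangular arrays, although a sketch could use unequal rows, nonuniform hashing, or a random number of cells per key.

We remove all three restrictions. Our results are as follows.

- We give a condition on an arbitrary frequency vector under which one row is optimal. Its sharp constant is $\lambda_*\approx0.56$ against standard sketches and $\Lambda\approx0.61$ against all hashing distributions (Theorems 3.1 and 3.2). For Zipfian input and $m$ cells, removing $O(m)$ keys suffices.
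- We show that no condition on the input is needed if cells can be traded for explicit counters, and we find the critical exchange rate (Theorem 4.1). Even hashing tailored to the true frequencies gains almost nothing, provided no key is concentrated on any one cell.
- We sharpen the error bound for imperfect predictors in Theorem 6.1 of (Du et al., 2021). One wide row and one thin row attain the optimal leading constant (Theorem 5.1).

The proofs are collected in Appendix A.

### 1.1. Related Work

**Choosing the Number of Rows** For frequencies $1/j$ and $k\ge2$ rows of width $w\le n/k$, the expected error per key is $\Theta(\log(n/w)/w)$ (Aamand et al., 2019; 2023). Bounds up to constants do not identify the best depth. Ting (2018) tunes the depth using the error distribution. Inami & Matsui (2026) observe on three datasets that one row is best with an ideal predictor, and base their parameter search on this assumption. Theorem 4.2 proves it for every input.

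**Nonstandard Hashing** Fusy & Kucherov (2023) find experimentally that mixing different numbers of hash functions can beat one hash function under conservative updates. Our cells are updated additively. Nishishita et al. (2025) route keys to separate sketches by predicted score, to reduce the probability of a large error.

**Other Estimators** Thresholded count sketches and learned Misra–Gries can have asymptotically smaller weighted error on Zipfian streams (Aamand et al., 2023; 2025; Schmierer & Bercea, 2026). They may underestimate frequencies. Our optimality statements concern additive cells read by taking a minimum.

**Probabilistic Tools** We use the classical convex comparison of Bernoulli and Poisson variables (Shaked & Shanthikumar, 2007), a coupling in the style of Le Cam (1960), the bound on dependent extremes of Lai & Robbins (1976), and the inequality of Harris (1960). The main new ingredient is a sharp inequality for the minimum of Poisson variables with unequal means (Lemma A.2).

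## 2. Preliminaries

Keys with explicit counters are *screened* and incur no error. We write $f$ for the nonnegative frequency vector of the remaining keys, and $S=\|f\|_1$.

**Layouts** A *layout* with $m$ cells assigns each key $j$ a random nonempty set $A_j\subseteq[m]$, independently across keys. An update to $j$ is added to every cell of $A_j$, and a query returns the minimum of those cells. The expected error on key $i$ and the weighted error are

$$\mathrm{err}_i=\mathbb E\min_{c\in A_i}\sum_{j\ne i}f_j\mathbf 1[c\in A_j],\qquad \mathrm{Err}=\sum_i f_i\,\mathrm{err}_i .$$

A layout is *oblivious* if all the $A_j$ have the same distribution. It is *$\eta$-diffuse* if $P(c\in A_j)\le\eta$ for all $j$ and $c$. The distributions in a diffuse layout may depend arbitrarily on the key, the predictions, and $f$.

**Count-Min Sketch** The *standard sketch* (Cormode & Muthukrishnan, 2005) has $k$ rows of width $w$, with $kw\le m$. Each key chooses a uniform cell in each row independently. For one row of width $m$,

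$$\mathrm{err}_i=\frac{S-f_i}{m},\qquad \mathrm{Err}=\frac{S^2-\|f\|_2^2}{m}.\tag{1}$$

**Load** The *load* of $f\neq0$ is

$$\rho=\frac{S-\|f\|_\infty}{m\|f\|_\infty}.$$

For $n$ equal frequencies it is $(n-1)/m$.

**Two Constants** Let $\Phi(\mu_1,\dots,\mu_d)$ be the expected minimum of independent Poisson variables with these means, and let $\varphi(x)=\Phi(2x,2x)$. Let $\lambda_*$ be the unique positive solution of $\varphi(x)=x$, and put

$$\Lambda=\max_{0\le x\le\lambda_*}\Big(x+\sqrt{x^2-x\varphi(x)}\Big).$$

Lemma A.1 shows that $0.55<\lambda_*<0.57$ and $0.609<\Lambda<0.612$.

## 3. Sharp Thresholds for One Row

In this section the screened set is fixed and arbitrary.

### 3.1. Comparison with standard sketches

Additional rows raise the mean of every cell, but they let a query benefit from downward fluctuations. Above a certain load, the fluctuations cannot repay the increase.

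**Theorem 3.1.** *If $\rho>\lambda_*$, every standard sketch with $k\ge2$ rows has $\mathrm{err}_i>(S-f_i)/m$ for every key $i$. The constant $\lambda_*$ cannot be lowered.*

### 3.2. Comparison with arbitrary layouts

Just above $\lambda_*$, one can still beat a single row by diverting a few keys to a small two-row sketch. This stops working at load $\Lambda$, and so does every other oblivious layout.

**Theorem 3.2.** *For every $\lambda>\Lambda$ there are $m_0$ and $\eta_0>0$ such that the following hold whenever $m\ge m_0$ and $\rho\ge\lambda$.*

1. *Every oblivious layout has $\mathrm{err}_i\ge(S-f_i)/m$ for every key $i$.*
2. *Every $\eta$-diffuse layout with $\eta\le\eta_0$ has $\mathrm{Err}\ge(1-2\eta)S^2/m$.*

*For every $\lambda<\Lambda$ and all large $m$, some oblivious layout beats one row by a constant factor on an input of load at least $\lambda$.*

Part 1 has no error term and holds key by key, so it applies to every query distribution.

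**Corollary 3.2.1.** *Suppose the input is Zipfian with parameter $p>0$ and its largest $r\le n-2$ frequencies are screened. Put*

$$W=(r+1)^p\sum_{j=r+2}^nj^{-p}.$$

*One row strictly beats every standard sketch with $k\ge2$ if $m\le1.75\,W$. It is optimal among all oblivious layouts if $m_0\le m\le1.63\,W$, where $m_0$ is an absolute constant.*

Indeed, $\rho=W/m$. For $r=cn$ we have $W\ge c^p(n-r-1)$, which recovers Theorem 3.3 of (Du et al., 2021). We also have $W\ge2^{-p}(r+1)$ whenever $n\ge2r+2$. Thus $O_p(m)$ explicit counters suffice however large $n$ is.

## 4. Optimality for Every Input

If the load is small, the largest remaining key holds a substantial share of the mass. We show that it is then better to spend space on screening that key than on more hash functions.

Suppose an explicit counter costs $\gamma$ cells. Common conventions are $\gamma=1$, or $\gamma=2$ to allow for storing the key. Sort $f_1\ge f_2\ge\cdots$, pad with zeros, and define

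$$S_r=\sum_{j>r}f_j,\qquad w_r=m-\gamma r,\qquad U_r=\frac{S_r^2-\sum_{j>r}f_j^2}{w_r}.$$

By (1), screening the $r$ largest keys and using one row of width $\lceil w_r\rceil$ gives weighted error at most $U_r$.

**Theorem 4.1.** *For every $0<\gamma<2/\Lambda$ there are $m_0$ and $\eta_0>0$ with the following property. For every $m\ge m_0$ and every $f$, there is an integer $r\ge0$ with $w_r>0$ such that*

1. *every oblivious layout with $m$ cells has $\mathrm{Err}\ge U_r$;*
2. *every $\eta$-diffuse layout with $m$ cells and $\eta\le\eta_0$ has $\mathrm{Err}\ge(1-2\eta)U_r$.*

*For every $\gamma>2/\Lambda$ and all large $m$, there is an input on which two standard rows beat, by a constant factor, every combination of $r$ explicit counters with one row of width $\lceil w_r\rceil$.*

Since $2/\Lambda>3.26$, the theorem covers $\gamma=1,2,3$, where no rounding occurs. We may apply it to the keys that a competing learned sketch leaves unscreened. It then produces a one-row learned sketch with the same total space and no larger error.

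Against standard sketches with $\gamma=1$, the comparison holds for every key and at every size.

**Theorem 4.2.** *For every $f$ and $m\ge2$ there is $r<m$ with the following property. Screening the $r$ largest keys and using one row of width $m-r$ gives each key an expected error no larger than in any standard sketch with $k\ge2$ rows and at most $m$ cells.*

## 5. Imperfect Predictors

The exchange in Section 4 requires knowing the largest keys. A predictor that misses some of them can leave a very small load. On Zipfian input, a vanishing fraction of the cells is enough to repair the damage.

Put $L=\ln(n/m)$ and $v=\lceil m/L\rceil$. The *guarded layout* has two independent uniform rows, of widths $m-v$ and $v$.

**Theorem 5.1.** *Let the frequencies before screening be $1/j$ for $j\in[n]$, and let $m\to\infty$ and $n/m\to\infty$. The following hold uniformly over unscreened keys $i$.*

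1. *For every screened set, the guarded layout has $\mathrm{err}_i\le(1+o(1))L/m$.*
2. *If $O(m)$ keys are screened, every oblivious layout has $\mathrm{err}_i\ge(L-O(1))/m$, and every standard sketch with $k\ge2$ has $\mathrm{err}_i\ge(2-o(1))L/m$.*

With $O(m)$ screened keys, the optimal weighted error of an oblivious layout is therefore $(1+o(1))SL/m$. It depends on the predictor only through $S$, or equivalently through the *coverage* of (Du et al., 2021), the fraction of mass that is screened. When $S\ge2L$, every standard sketch loses a factor of at least $2-o(1)$.

Theorem 6.1 of (Du et al., 2021) considers a predictor with an exponent $\beta>0$ and $B_r$ screened keys in expectation. Let $M=(1+1/\beta)B_r\le n$ be an integer. Keys beyond $M$ are never screened, and key $j\le M$ is missed with probability $(B_r/\beta)j^\beta/\sum_{l\le M}l^\beta$. Their error bound is $O\big((\beta^{-2}+\ln^2(n/B_r))/m\big)$.

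**Corollary 5.1.1.** *With this predictor, in the setting of Theorem 5.1, the guarded layout has expected weighted error at most*

$$(1+o(1))\,\frac{\big(1+1/\beta+\ln(n/B_r)\big)\ln(n/m)}{m}.$$

The dependence on $1/\beta$ becomes linear. This order of magnitude can also be deduced from the per-key bound of (Aamand et al., 2019). What Theorem 5.1 adds is the leading constant and its optimality over all oblivious layouts.

## 6. Conclusion and Future Work

With a perfect predictor and affordable explicit counters, one hash function is optimal regardless of the frequency distribution. Our $m_0$ and $\eta_0$ come from a compactness argument, and explicit values would be useful. We also leave open the corresponding questions for conservative updates and for the count sketch.

## A. Proofs

### A.1. The two constants

Write $T_\mu(k)=P(\mathrm{Poi}(\mu)\ge k)$, so that $\Phi(\mu)=\sum_{k\ge1}\prod_cT_{\mu_c}(k)$. For independent $N_c\sim\mathrm{Poi}(\mu_c)$, termwise differentiation gives

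$$\frac{\partial\Phi}{\partial\mu_c}=P\Big(N_c<\min_{c'\ne c}N_{c'}\Big).\tag{2}$$

Let $I_k(z)=\sum_{l\ge0}(z/2)^{2l+k}/(l!(l+k)!)$ be the modified Bessel function. For integers $k$, the formula of (Skellam, 1946) states that

$$P(N_2-N_1=k)=e^{-\mu_1-\mu_2}(\mu_2/\mu_1)^{k/2}I_{|k|}(2\sqrt{\mu_1\mu_2}).\tag{3}$$

For equal means, the recurrence $kI_k(z)=\frac z2(I_{k-1}(z)-I_{k+1}(z))$ makes the sum for $\mathbb E|N_1-N_2|$ telescope. Hence

$$\Phi(\nu,\nu)=\nu\Big(1-e^{-2\nu}\big(I_0(2\nu)+I_1(2\nu)\big)\Big).\tag{4}$$

For $x>0$ put

$$q_x(\lambda)=\varphi(x)+\frac{\lambda^2}{x}-2\lambda=\varphi(x)-x+\frac{(\lambda-x)^2}{x}.$$

**Lemma A.1.** *The ratio $\varphi(x)/x$ is strictly increasing, $0.55<\lambda_*<0.57$, and $0.609<\Lambda<0.612$. If $\lambda>\Lambda$, then $q_x(\lambda)>0$ for all $x>0$. There is $x_0>0$ such that $q_{x_0}(\lambda)<0$ for all $\lambda<\Lambda$ sufficiently close to $\Lambda$.*

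*Proof.* By (2) and (3), $\varphi'(x)=2(1-e^{-4x}I_0(4x))$. This is strictly increasing because $I_0'=I_1<I_0$. So $\varphi$ is strictly convex with $\varphi(0)=0$, which gives the first claim.

The series give $e^{-2}I_0(2)=0.308508\ldots$ and $e^{-2}I_1(2)=0.215269\ldots$. Thus $\varphi(1/2)=0.47622\ldots$, and the tangent at $1/2$ yields

$$\varphi(x)\ge1.3829\,x-0.2153.$$

In particular $\varphi(0.57)>0.57$, whereas (4) gives $\varphi(0.55)=0.546\ldots<0.55$. This locates $\lambda_*$. Taking $x=1/2$ in the definition of $\Lambda$ gives $\Lambda>0.609$.

For $x>\lambda_*$ the quadratic $q_x$ is positive. For $x\le\lambda_*$ its larger root is $x+\sqrt{x^2-x\varphi(x)}\le\Lambda$. Hence $q_x(\lambda)>0$ for $\lambda>\Lambda$. A maximizer $x_0$ in the definition of $\Lambda$ lies in $(0,\lambda_*)$, since $\Lambda>\lambda_*$. So $q_{x_0}$ has distinct roots and is negative just below $\Lambda$.

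Finally, the tangent bound and AM–GM give $q_x(\lambda)\ge2\lambda(\sqrt{1.3829}-1)-0.2153$. This is positive for $\lambda\ge0.612$, so $\Lambda<0.612$. ∎

### A.2. An inequality for Poisson minima

**Lemma A.2.** *For $\lambda>\Lambda$, $d\ge1$ and $\mu\in(0,\infty)^d$,*

$$F(\mu):=\Phi(\mu)+\lambda^2\sum_{c=1}^d\frac1{\mu_c}\ge2\lambda,$$

*with strict inequality if $d\ge2$.*

*Proof.* For $d=1$ this is AM–GM.

**Two variables.** Let $h=(1/\mu_1+1/\mu_2)^{-1}$. By symmetry we may write $\mu_1=h(1+e^{-2\theta})$ and $\mu_2=h(1+e^{2\theta})$ with $\theta\ge0$. Then $z:=2\sqrt{\mu_1\mu_2}=4h\cosh\theta$. With $h$ fixed and $\theta>0$, (2) and (3) give

$$\frac{d\Phi}{d\theta}=4he^{-\mu_1-\mu_2}\sum_{k\ge1}I_k(z)\sinh((2-k)\theta).$$

This has the sign of

$$1-\sum_{k\ge3}\frac{I_k(z)}{I_1(z)}\cdot\frac{\sinh((k-2)\theta)}{\sinh\theta}.\tag{5}$$

The ratios of hyperbolic sines are nondecreasing in $\theta$. Each $I_k/I_1$ is strictly increasing in $z$. To see this, note that $z(I_k'I_1-I_kI_1')$ vanishes at $0$ and, by Bessel's equation, has derivative $(k^2-1)I_kI_1/z>0$. Thus (5) is strictly decreasing in $\theta$.

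If $\theta=0$ or (5) is nonnegative at $\theta$, then $\Phi$ is nondecreasing on $[0,\theta]$. So $\Phi\ge\varphi(h)$, and $F-2\lambda\ge q_h(\lambda)>0$. Otherwise $\Phi$ strictly decreases on $[\theta,\infty)$ to its limit $h$, and $F>h+\lambda^2/h\ge2\lambda$.

**Three or more variables.** We use induction on $d$. Suppose that $F\le2\lambda$ at some point of $(0,\infty)^d$.

Extend $F$ to $(0,\infty]^d$ by setting $T_\infty\equiv1$. It is lower semicontinuous, being a sum of nonnegative continuous functions. It exceeds $2\lambda$ outside the compact set $[\lambda/2,\infty]^d$. By induction it is at least $2\lambda$ wherever a coordinate is infinite. It therefore has a global minimizer $\mu$ with all coordinates finite and $F(\mu)\le2\lambda$.

Let $\nu=\mu_d$ be the largest coordinate, and put $Y=\min_{c<d}N_c$. Stationarity and (2) give

$$\lambda^2=\nu^2P(N_d<Y).\tag{6}$$

Deleting coordinate $d$ leaves a value of at least $2\lambda\ge F(\mu)$. Hence

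$$\mathbb E(Y-N_d)_+\ge\lambda^2/\nu=\nu P(N_d<Y).\tag{7}$$

We show that (7) forces $\nu<4/3$, and that (6) is then impossible.

For any mean $a$, the ratio $T_a(k)/P(\mathrm{Poi}(a)=k)=\sum_{l\ge0}a^lk!/(k+l)!$ decreases in $k$. So $T_a(k+1)/T_a(k)$ decreases in $k$, and hence so does $P(Y\ge k+1)/P(Y\ge k)$. It follows that

$$\mathbb E(Y-k)_+\le P(Y>k)\,\mathbb E[Y\mid Y\ge1]\qquad(k\ge0).$$

Averaging over $k=N_d$ and using (7), we obtain

$$\nu\le\mathbb E[Y\mid Y\ge1]=\sum_{k\ge1}\prod_{c<d}\frac{T_{\mu_c}(k)}{T_{\mu_c}(1)}\le\frac{\Phi(\nu,\nu)}{(1-e^{-\nu})^2}.$$

For the last step, each product has at least two factors. Each factor is at most $1$, and is nondecreasing in $\mu_c$ because the Poisson family has monotone likelihood ratio.

By (4), this inequality says that $I_0(2\nu)+I_1(2\nu)\le2e^\nu-1$. The left side equals $\sum_{l\ge0}\binom l{\lfloor l/2\rfloor}\nu^l/l!$. Subtract the two series, discard the positive terms with $l\ge7$, and divide by $\nu$ to get

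$$\frac{\nu^2}6+\frac{\nu^3}6+\frac{\nu^4}{15}+\frac{\nu^5}{40}\le1.$$

At $\nu=4/3$ the left side is $136/135$. Thus $\nu<4/3$.

By (6),

$$\lambda^2\le\sum_{k\ge0}\frac{\nu^{k+2}e^{-\nu}}{k!}\,T_\nu(k+1)^2.$$

Every term increases in $\nu$ on $(0,2]$, so we may evaluate at $4/3$. There the probabilities of $0,1,2$ are below $0.2636,\ 0.3515,\ 0.2344$. The tails $T(1),\dots,T(4)$ are below $0.7365,\ 0.3850,\ 0.1507,\ 0.0465$. Bounding the terms with $k\ge3$ by $\nu^2T(3)T(4)^2$ in total, we find

$$\lambda^2\le\tfrac{16}9\,(0.1430+0.0522+0.0054+0.0004)<0.36.$$

This contradicts $\lambda>0.6$. ∎

### A.3. Dependent cells

The cells of a general layout can be correlated in either direction. The strictness in Lemma A.2 lets us handle this without an error term.

**Lemma A.3.** *For each $\lambda\in(\Lambda,1]$ there is $\eta_0>0$ with the following property. Let $V_1,\dots,V_n$ be independent random vectors in $\{0,1\}^d$, for any $n$ and $d$. Let $x_j\in[0,1]$, $N_c=\sum_jx_jV_{jc}$ and $\mu_c=\mathbb EN_c>0$. If $x_j\mathbb EV_{jc}\le\eta_0\max(1,\mu_c)$ for all $j$ and $c$, then*

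$$\mathbb E\min_cN_c\ge2\lambda-\lambda^2\sum_c1/\mu_c.$$

*Proof.* Replace each $x_j$ by an independent Bernoulli variable of mean $x_j$. By concavity of the minimum, this cannot increase the left side. Absorbing these variables into the $V_j$, we may assume $x_j=1$. Then $\mathbb Ee^{sN_c}\le\exp(\mu_c(e^s-1))$ for all real $s$. We may also assume $\sum_c1/\mu_c<4$, since otherwise the right side is negative. Let $\mu_1$ be the smallest mean.

**All means large.** Choose $K_1\ge1$ so that $e^{1-a/2}\le\lambda^2/a$ for $a\ge K_1$. If $\mu_1\ge K_1$, then

$$\mathbb E(2-N_c)_+\le\mathbb Ee^{1-N_c}\le\lambda^2/\mu_c$$

for all $c$. The claim follows from $\min_cN_c\ge2-\sum_c(2-N_c)_+$.

**Discarding large means.** Now suppose $\mu_1<K_1$. By Cauchy–Schwarz,

$$\mathbb E(N_1-N_c)_+\le\mathbb Ee^{N_1-N_c}\le e^{4K_1-\mu_c/3}.$$

Choose $K\ge K_1$, depending only on $\lambda$, so that this is at most $\lambda^2/\mu_c$ whenever $\mu_c>K$. Let $C=\{c:\mu_c\le K\}$, which contains $1$. We have

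$$\min_cN_c\ge\min_{c\in C}N_c-\sum_{c\notin C}(N_1-N_c)_+.$$

It thus suffices to prove the lemma for the coordinates in $C$, and we discard the others. Now $d\le4K$ and $\mu\in[1/4,K]^d$. If $d=1$, the claim is AM–GM. If $d\ge2$, Lemma A.2 and compactness give $F(\mu)\ge2\lambda+\sigma$, for some $\sigma>0$ depending only on $\lambda$.

**Poisson coupling.** Let $b_j=P(V_j\ne0)$. Then $b_j\le4K^2\eta_0$ and $\sum_jb_j\le4K^2$. Represent $V_j$ as $B_jW_{j,1}$. Here $B_j$ is Bernoulli of mean $b_j$, and $W_{j,1},W_{j,2},\dots$ are independent samples of $V_j$ conditioned to be nonzero. Since $1-e^{-b_j}\le b_j$, we can couple $B_j$ with $P_j\sim\mathrm{Poi}(b_j)$ so that $B_j\ge\min(P_j,1)$.

Put $N'=\sum_j\sum_{l\le P_j}W_{j,l}$. Each coordinate satisfies $N'_c\le N_c+\sum_j(P_j-1)_+$, and $\mathbb E(P_j-1)_+\le b_j^2/2$. Therefore

$$\mathbb E\min_cN_c\ge\mathbb E\min_cN'_c-8K^4\eta_0.$$

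By Poisson splitting, $N'_c=\sum_{D\ni c}Z_D$ for independent Poisson variables $Z_D$ indexed by nonempty subsets of $[d]$. In particular $N'_c\sim\mathrm{Poi}(\mu_c)$. Harris's inequality states that increasing events of independent real random variables are positively correlated. It gives $P(\min_cN'_c\ge k)\ge\prod_cT_{\mu_c}(k)$, so $\mathbb E\min_cN'_c\ge\Phi(\mu)$. Taking $\eta_0=\sigma/(8K^4)$ completes the proof. ∎

### A.4. Lower bounds from truncated mass

Given $\lambda$ and $y>0$, define

$$G(y)=\sum_j\min(f_j,y/\lambda),\qquad G_i(y)=\sum_{j\ne i}\min(f_j,y/\lambda).$$

**Lemma A.4.** *Let $y>0$.*

*(a) Let $\lambda\in(\lambda_*,0.57]$. In a standard sketch with $k\ge2$, if $G_i(y)\ge my$ then $\mathrm{err}_i>y$.*

*(b) Let $\lambda\in(\Lambda,1]$, let $\eta_0$ be as in Lemma A.3, and let $m\ge2/(\lambda\eta_0)$. In an oblivious layout, if $G_i(y)>0$ then*

$$\mathrm{err}_i\ge2y-\frac{my^2}{G_i(y)}.$$

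*(c) Let $\lambda\in(\Lambda,1]$ and $\eta\le\eta_0$. In an $\eta$-diffuse layout, $\mathrm{Err}\ge(2-2\eta)\,yG(y)-my^2$.*

*Proof.* Put $t=y/\lambda$, $x_j=\min(f_j/t,1)$ and $X=\sum_{j\ne i}x_j=G_i(y)/t$. Lowering each $f_j$ to $tx_j$ cannot increase any error.

(a) After this lowering, the error in one row is $t\sum_{j\ne i}x_jB_j$, where the $B_j$ are independent Bernoulli variables of mean $1/w$. For concave $\psi$,

$$\mathbb E\psi(x_jB_j)\ge\mathbb E\psi(\mathrm{Bern}(x_j/w))\ge\mathbb E\psi(\mathrm{Poi}(x_j/w)).$$

The first inequality is Jensen's. The second holds because, at integers, $\psi$ lies below the line through its values at $0$ and $1$. The minimum over rows is concave in each summand. Replacing the summands one at a time gives, for any truncation level $t>0$,

$$\mathrm{err}_i\ge t\,\Phi(X/w,\dots,X/w),\tag{8}$$

with $k$ arguments.

Our hypothesis gives $X/w\ge k\lambda$, so it suffices to show that $\Phi(k\lambda,\dots,k\lambda)>\lambda$. For $k=2$ this is Lemma A.1. For larger $k$, use $\lambda>0.55$ to bound this value below by

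- $T_{1.65}(1)^3+T_{1.65}(2)^3>0.64$ if $k=3$;
- $(1-e^{-2.2})^4>0.62$ if $k=4$;
- $1-ke^{-0.55k}>0.68$ if $k\ge5$.

(b) The asserted bound equals $t(2\lambda-\lambda^2m/X)$, so we may assume $X>\lambda m/2\ge1/\eta_0$. Let $p_c=P(c\in A_j)$, and condition on $A_i$. Almost surely every $c\in A_i$ has $p_c>0$. Apply Lemma A.3 to these cells and the keys $j\ne i$. The means are $\mu_c=Xp_c$, and $x_jp_c\le\eta_0\mu_c$. Averaging over $A_i$ gives

$$\mathrm{err}_i\ge t\Big(2\lambda-\lambda^2\sum_{c:\,p_c>0}\frac{p_c}{Xp_c}\Big)\ge t\Big(2\lambda-\frac{\lambda^2m}X\Big).$$

(c) Put $p_{jc}=P(c\in A_j)$ and $\mu_c=\sum_jx_jp_{jc}$. Fix $i$ with $x_i>0$. Add an extra key of frequency $tx_i$ whose set is an independent copy of $A_i$. It hits a fixed, previously minimizing cell with probability at most $\eta$. So it raises the expected error of $i$ by at most $\eta t$. Conditioning on $A_i$ and applying Lemma A.3 now gives

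$$\mathrm{err}_i+\eta t\ge t\Big(2\lambda-\lambda^2\sum_{c:\,\mu_c>0}\frac{p_{ic}}{\mu_c}\Big).$$

Multiply by $tx_i\le f_i$ and sum over $i$. Since $\sum_ix_ip_{ic}=\mu_c$, we obtain $\mathrm{Err}\ge(2-\eta/\lambda)yG(y)-my^2$. Finally, $\lambda>1/2$. ∎

### A.5. Proofs of Theorems 3.1 and 3.2

Suppose $\rho\ge\lambda$ and put $y=(S-f_i)/m$. Then $y/\lambda\ge\|f\|_\infty$, so $G_i(y)=my$. Lemma A.4(a), with $\lambda=\min(\rho,0.57)$, gives the inequality in Theorem 3.1.

For Theorem 3.2 we may assume $\lambda\le1$. Part 1 is Lemma A.4(b) with the same $y$. Part 2 is Lemma A.4(c) with $y=S/m$.

For sharpness, we use unit frequencies and let $m\to\infty$. Consider two uniform rows of width $\Theta(m)$ in which the expected number of keys per cell tends to $2x$. Each other key hits both cells of a query with probability $O(m^{-2})$. The two collision counts therefore converge to independent $\mathrm{Poi}(2x)$ variables. Their second moments are bounded, so the expected error tends to $\varphi(x)$.

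With $\lfloor xm\rfloor$ keys and $x<\lambda_*$, two standard rows thus have limiting error $\varphi(x)<x$. One row has limiting error $x$. This completes Theorem 3.1.

For Theorem 3.2, take $\lambda'\in(\lambda,\Lambda)$ with $q_{x_0}(\lambda')<0$, and use $\lfloor\lambda'm\rfloor$ keys. With a small probability $\theta$, send a key to two rows of width $\lfloor\theta\lambda'm/(2x_0)\rfloor$. Otherwise send it to one row formed from the remaining cells. The expected error of each key tends to

$$\frac{(1-\theta)^2\lambda'}{1-\theta\lambda'/x_0}+\theta\varphi(x_0)=\lambda'+\theta\,q_{x_0}(\lambda')+O(\theta^2).$$

For small fixed $\theta>0$, this is below the one-row limit $\lambda'$. ∎

### A.6. Proof of Theorem 4.1

Lowering $\gamma$ cannot increase $U_r$, so assume $2\le\gamma<2/\Lambda$. Choose $\lambda\in(\Lambda,1]$ and $\kappa$ with $\gamma/2<\kappa<1/\lambda$. Note that $\kappa<\gamma$. Choose a constant $b\ge1$ so large that

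$$\frac b{\lambda(b+\gamma)}\ge\kappa\qquad\text{and}\qquad2\kappa-\gamma\ge\frac{\gamma\kappa}b.\tag{9}$$

Decrease the $\eta_0$ of Lemma A.3, if necessary, so that $(2-2\eta_0)\kappa\ge\gamma$ and $\eta_0<1/2$. Take $m$ large, and let $R$ be the largest integer with $w_R\ge b$. Call $r$ *good* if $\lambda w_rf_{r+1}\le S_{r+1}$.

**Case 1: some $r\in\{0,\dots,R\}$ is good.** Take the least such $r$. If $S_r=0$ there is nothing to prove, and if $r=0$ we apply Theorem 3.2. Otherwise put $w=w_r$ and $y=S_r/w$. Since $r-1$ is not good, (9) gives

$$f_r>\frac{S_r}{\lambda(w+\gamma)}\ge\kappa y.$$

Let $D=w+\kappa(r-1)\ge b$, and consider an oblivious layout.

For $i>r$, put $y_i=(S_r-f_i)/w$. Since $r$ is good, $0<\lambda f_{r+1}\le y_i\le y$. Thus no key beyond $r$ is truncated in $G_i(y_i)$, and each of the first $r$ keys contributes at least $\kappa y_i$. So $G_i(y_i)\ge(w+\kappa r)y_i$. As $m=w+\gamma r$, Lemma A.4(b) gives

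$$\mathrm{err}_i\ge y_i\Big(2-\frac m{w+\kappa r}\Big)\ge y_i\Big(1-\frac{(\gamma-\kappa)r}D\Big).$$

For $i\le r$ we have $G_i(y)\ge S_r+(r-1)\kappa y=Dy$. Hence

$$f_i\,\mathrm{err}_i\ge\kappa y\,\mathrm{err}_i\ge\kappa y^2\Big(1-\frac{(\gamma-\kappa)r+\kappa}D\Big).$$

Now $\sum_{i>r}f_iy_i=U_r\le wy^2$. Summing the two bounds, and using $w+\kappa r=D+\kappa$, we get

$$\mathrm{Err}-U_r\ge ry^2\Big(\kappa-\frac{(\gamma-\kappa)(w+\kappa r)+\kappa^2}D\Big)=ry^2\Big(2\kappa-\gamma-\frac{\gamma\kappa}D\Big).$$

This is nonnegative by (9).

For a diffuse layout, use $G(y)\ge(w+\kappa r)y$ in Lemma A.4(c):

$$\mathrm{Err}\ge(1-2\eta)wy^2+\big((2-2\eta)\kappa-\gamma\big)ry^2\ge(1-2\eta)U_r.$$

**Case 2: no such $r$ is good.** Take $r=R$ and $t=f_{R+1}$. Since $R$ is not good, $t>0$ and $S_R\le(1+\lambda w_R)t$. As $b\le w_R<b+\gamma$, we have $U_R=O(t^2)$. Here and below the constants depend only on $\gamma$.

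Put $y=\lambda t$. Then $G(y)\ge(R+1)t$, and $G_i(y)\ge Rt$ for every $i$. Applying Lemma A.4(b) to the first $R+1$ keys shows that an oblivious layout has

$$\mathrm{Err}\ge(R+1)\lambda t^2(2-\lambda m/R).$$

By Lemma A.4(c), a diffuse layout has

$$\mathrm{Err}\ge\lambda t^2\big((2-2\eta)(R+1)-\lambda m\big).$$

We have $R=m/\gamma-O(1)$, $\lambda\gamma<2$, and $(2-2\eta)/\gamma\ge1/\kappa>\lambda$. Both lower bounds are therefore $\Omega(mt^2)$, and they exceed $U_R$ for large $m$.

**Sharpness.** Let $\gamma>2/\Lambda$, and choose $\lambda\in(2/\gamma,\Lambda)$ with $q_{x_0}(\lambda)<0$. Take $n=\lfloor x_0m\rfloor$ unit frequencies. By Section A.5, two standard rows have weighted error $(x_0\varphi(x_0)+o(1))m$.

With $r$ explicit counters and one row of width $w=\lceil m-\gamma r\rceil\ge1$, the error is at least

$$\frac{(n-r-1)_+^2}w\ge2\lambda(n-r-1)-\lambda^2w\ge(2\lambda x_0-\lambda^2)m-O(1).$$

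The last step uses $\lambda\gamma>2$. Since $q_{x_0}(\lambda)<0$, we have $2\lambda x_0-\lambda^2>x_0\varphi(x_0)$. ∎

### A.7. Proof of Theorem 4.2

If $m=2$, the competing rows have width one and $r=0$ works. So let $m\ge3$ and $\lambda=0.57$.

Take the least $r\ge0$ with $(m-r)f_{r+1}\le S_r$. Then $w=m-r\ge1$. If $r\ge1$, minimality gives $(w+1)f_r>f_r+S_r$, so $f_r>S_r/w$.

Fix $i>r$. Its one-row error is $y=(S_r-f_i)/w$, which we may assume is positive. By Lemma A.4(a), it suffices to show that $G_i(y)\ge my$.

Suppose first that $f_j\le y/\lambda$ for all $j>r$ with $j\ne i$. These keys contribute $wy$, and each of the first $r$ keys contributes at least $y$. So $G_i(y)\ge my$. The supposition holds if $w=1$, because then $f_j\le y$. It also holds if $w\ge3$, because then $y\ge(1-1/w)S_r/w\ge\frac23f_{r+1}$.

In the remaining case $w=2$, and some such $j$ has $f_j>y/\lambda$. This key and the first $m-2$ keys give $G_i(y)\ge(m-1)y/\lambda\ge my$. ∎

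### A.8. Proofs of Theorem 5.1 and Corollary 5.1.1

**Upper bound.** Restoring screened keys can only increase the error of an unscreened key. So $\mathrm{err}_i\le\mathbb E\min(Z_1,Z_2)$, where

$$Z_1=\sum_{j\le n}B_j/j,\qquad Z_2=\sum_{j\le n}B'_j/j.$$

The $B_j$ and $B'_j$ are independent Bernoulli variables with means $1/(m-v)$ and $1/v$ respectively.

We have $\min(Z_1,Z_2)\le\sum_jB_j\min(1/j,Z_2)$. For $z\ge0$,

$$\sum_{j\le n}\min(1/j,z)\le\int_0^n\min(1/u,z)\,du\le1+2\ln(1+\sqrt{nz}).$$

Splitting $Z_2$ at $j=v$, subadditivity and concavity of the square root give

$$\mathbb E\sqrt{Z_2}\le\frac1v\sum_{j\le v}j^{-1/2}+\Big(\frac1v\sum_{v<j\le n}\frac1j\Big)^{1/2}\le\frac{2+\sqrt{\ln(n/v)}}{\sqrt v}.$$

Now apply Jensen's inequality to the logarithm. Since $\ln(n/v)\le L+\ln L$ and $v=o(m)$,

$$\mathrm{err}_i\le\frac{L+2\ln L+O(1)}{m-v}=(1+o(1))\frac Lm.$$

**Lower bounds.** Suppose at most $Cm$ keys are screened. The unscreened keys $j>m$ other than $i$ each have frequency at most $1/m$. Their total frequency is at least $L'=L-\ln(C+3)$.

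Take $\lambda=1$ and $y=L'/m$ in Lemma A.4(b). Once $L'\ge1$ we have $G_i(y)\ge L'$, and so $\mathrm{err}_i\ge L'/m$.

For a standard sketch, (8) with $t=1/m$ gives $\mathrm{err}_i\ge\Phi(kL',\dots,kL')/m$. For fixed $\epsilon\in(0,1)$, Chernoff's bound and a union bound show that

$$\Phi(kL',\dots,kL')\ge(1-\epsilon)\,kL'\big(1-ke^{-\epsilon^2kL'/2}\big).$$

The last factor tends to $1$ uniformly in $k\ge2$. As $\epsilon$ is arbitrary, $\mathrm{err}_i\ge(2-o(1))L/m$.

**The corollary.** We have $B_r/\beta=M/(\beta+1)$ and $\sum_{l\le M}l^\beta\ge M^{\beta+1}/(\beta+1)$. So key $j\le M$ is missed with probability at most $(j/M)^\beta$. Therefore

$$\mathbb ES\le M^{-\beta}\sum_{j\le M}j^{\beta-1}+\ln(n/M)\le\frac1\beta+1+\ln(n/B_r).$$

The upper bound on $\mathrm{err}_i$ is uniform over screened sets. Multiplying it by $S$ and averaging over the predictor proves the claim. ∎
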